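# Self-Attention Networks Can Process Dyck Languages of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Two self-attention layers suffice to generate $\mathsf{Dyck}_k$, the language of legal operation sequences of a stack. A stack is only the first level of a classical hierarchy. Stacks of stacks define the indexed languages, which include the tree-adjoining languages used to describe natural syntax, and the hierarchy continues through every order $r$. We determine, up to a constant factor, how many layers a causal network with subpolynomial memory per token needs to predict the legal next tokens of the Dyck language of order $r$.

For inputs of length at most $n$, we construct a softmax network with $O(r)$ layers, width $O(\log^3 n+r)$ and $O(\log n)$ precision. It needs no bound on nesting depth, no padding and no chain of thought. Conversely, with at least two stack symbols and unbounded depth, any causal softmax network with a fixed number $L<r/2$ of layers needs $n^{\Omega(1)}$ bits per token. This bound is unconditional and allows recurrent connections. The construction rests on a general simulation: hard-attention and counting heads that skip all closed constituents can be replaced by logarithmically many ordinary causal heads.

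## 1 Introduction

Can a network without a stack keep track of hierarchical structure? Yao et al. (2021) showed that self-attention can. Their first layer counts the depth of each bracket, and their second retrieves the last open bracket at that depth. The result matters because, by the Chomsky–Schützenberger theorem, $\mathsf{Dyck}_k$ records the storage operations behind every context-free language.

Natural language, however, is not context-free (Shieber, 1985). The standard formalisms that go further, including tree-adjoining and combinatory categorial grammars, are weakly equivalent to a restricted kind of indexed grammar (Aho, 1968; Vijay-Shanker and Weir, 1994). In an indexed grammar, each constituent carries a stack of its own. The following question suggests why this is useful:

> Which knife is this bread easy to [slice \_ with \_] and [butter \_ with \_]?

The first conjunct discharges the pending phrases *this bread* and *which knife*, and the second needs both again. A parser can copy its stack, use up the copy, and return to the original. Its storage is then a stack of stacks. Iterating this idea gives stacks of every order $r$ (Maslov, 1976). Each order has its own Dyck language, $\mathsf{Dyck}^r_k$.

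Depth matching already breaks at order two, because the last open bracket at the right depth may belong to a discarded copy. Under causal attention a token cannot mark itself as discarded, since that event lies in its future.

We show that self-attention nevertheless handles every order, and that the order determines the number of layers. **For fixed $r$ and $k\ge2$, a causal network with $n^{o(1)}$ bits per token needs $\Theta(r)$ layers to generate $\mathsf{Dyck}^r_k$.** Polylogarithmic memory attains this bound at any nesting depth.

The main idea is to let later tokens hold copies of earlier ones. Each copy carries a tag naming a stretch of undiscarded input, and logarithmically many tags cover everything that is currently undiscarded. Attending to these tags has the effect of a mask that follows the parse. With that mask, the network computes the tags for the next lower order in a constant number of layers.

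As in $\mathsf{Dyck}_k$, the stack operations are written in the input. We make no claim about recovering them from unbracketed text.

## 2 Related work

Hahn (2020) proved limits on hard attention and on Lipschitz soft attention for Dyck languages. Yao et al. (2021) gave constructions for bounded depth and extended one of them to unbounded depth; see also Weiss et al. (2021). More recent work treats grammars of bounded depth (Nandakumar et al., 2026), compiler tasks of bounded depth (Zhai et al., 2024), and general context-free recognition with looping and polynomial padding (Jerad et al., 2026). Polynomial padding also allows arbitrary constant-depth, polynomial-size threshold circuits to be simulated (London and Kanade, 2025). We know of no earlier construction for stacks of order two or more with constant depth, subpolynomial width and no padding.

Masks derived from a parse have been built into language models by Sartran et al. (2022). In our construction the network computes such masks itself. The method draws on the dyadic blocks of Bentley and Saxe (1980) and on the jump pointers and ladders used for level ancestors (Bender and Farach-Colton, 2004). The additional difficulty is that a token can write only to its own memory, and all tokens must finish within a constant number of parallel steps.

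Chen et al. (2025) proved the first unconditional lower bound for multi-layer decoders, for a function composition task. Our lower bound follows their method of indistinguishable decompositions. Their theorem does not apply directly, because a stack expresses addresses in unary and the extra tokens give the network extra memory. We handle this with monotone tables and a prefix-closed family of queries.

## 3 Preliminaries

### 3.1 Higher-Order Dyck Languages

A *stack of order 0* is a symbol in $[k]$. A *stack of order $j\ge1$* is a nonempty list of stacks of order $j-1$. Its last entry is its *top*, and its *height* is its number of entries minus one. Following tops from a stack of order $r$ gives one *current* stack of each order, ending with the *current symbol*. Initially all heights are zero and the current symbol is 1.

For $j\in[r]$, $a\in[k]$ and a depth bound $D\le\infty$, the tokens act as follows.

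| Token | Effect | Legal when |
|---|---|---|
| $\langle_j$ | duplicate the top of the current order-$j$ stack | its height is less than $D$ |
| $\rangle_j$ | delete the top of the current order-$j$ stack | its height is positive |
| $a!$ | replace the current symbol by $a$ | always |
| $a?$ | none | the current symbol is $a$ |
| $\omega$ | end the string | all current heights are zero |

The language $\mathsf{Dyck}^r_{k,D}$ consists of the strings that begin with a start token $\gamma$, continue with legal tokens, and end with $\omega$. We omit $D$ when it is infinite. Every legal prefix can be completed.

Ordinary brackets of type $a$ are coded at order one by $\langle_1\,a!$ and $a?\,\rangle_1$. The example above becomes

$$\langle_1\,\text{knife!}\ \langle_1\,\text{bread!}\ \ \langle_2\ \text{bread?}\,\rangle_1\ \text{knife?}\,\rangle_1\ \rangle_2\ \ \text{bread?}\,\rangle_1\ \text{knife?}\,\rangle_1 .$$

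To *cancel order $j$* in a sequence of positions, scan it from left to right while keeping a list. A position with token $\rangle_j$ deletes the suffix of the list that begins at the list's last $\langle_j$. Every other position is appended.

Put $\gamma$ at position 0. The *histories* of position $i$ are $H_r(i)=(1,\dots,i)$ and, for $j=r,\dots,1$, the list $H_{j-1}(i)$ obtained by cancelling order $j$ in $H_j(i)$. The tokens of $H_0(i)$ form the *surviving string* of $i$.

### 3.2 Self-attention Networks

Positions are $0,\dots,n-1$, where $n\ge4$, and the weights may depend on $n$. Logarithms are in base 2. Let $\mathbf x_{i,\ell}$ be the representation of position $i$ after layer $\ell$. A causal head computes

$$\frac{\sum_{m\le i}e^{s(i,m)}\,\mathbf v_m}{\sum_{m\le i}e^{s(i,m)}}$$

exactly. Each coordinate is then rounded monotonically to $p$ bits. We write $\mathbf a_{i,\ell}$ for the rounded outputs of all heads in layer $\ell$. Representations also consist of $p$-bit scalars.

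**Standard networks.** Scores are dot products of linear queries and keys, and values are linear. A ReLU network of constant depth maps $(\mathbf x_{i,\ell-1},\mathbf a_{i,\ell})$ to $\mathbf x_{i,\ell}$. The positional encoding is the binary expansion of $i$. The *width* bounds both the dimension of a representation and the total dimension of the heads in a layer.

**Generalized networks.** For the lower bound, scores and values may be arbitrary real functions of the two positions and their previous representations. The update may be any function

$$\mathbf x_{i,\ell}=F_\ell(i,\ \mathbf x_{i,\ell-1},\ \mathbf a_{i,\ell},\ \mathbf x_{i-1,\ell}).$$

Likewise, $\mathbf x_{i,0}$ may be any function of $i$, the token and $\mathbf x_{i-1,0}$. This allows any positional encoding, and nonlinear recurrent layers between the attention layers. The *memory* $B$ is the total number of bits in one token's representations and head outputs over all layers.

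### 3.3 Language Generation

The last representation of a prefix determines a distribution on the next token. In a standard network it does so through an affine map and a softmax.

**Definition 3.1.** A network *generates* $\mathsf{Dyck}^r_{k,D}$ up to length $n$ if there is an $\epsilon>0$ such that, after every legal prefix of at most $n$ tokens that does not contain $\omega$, the tokens of probability at least $\epsilon$ are exactly the legal ones.

This is the threshold criterion of Hewitt et al. (2020), imposed at every prefix.

### 3.4 Programs

We describe networks by programs in the style of Weiss et al. (2021). A *program of size $\sigma$* keeps $\sigma$ registers of $O(\log n)$ bits at each position. Initially they hold the token and the position. A *round* executes at most $\sigma$ instructions in parallel. Before and after each round, every position may apply a constant-depth threshold circuit of size $\mathrm{poly}(\sigma\log n)$ to its own registers. These *local steps* include comparison, multiplication and iterated addition (Chandra et al., 1984).

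An instruction names a query, a key and a value register. At position $i$ it ranges over the positions $1\le m\le i$.

- **Select** returns the value at the last $m$ that maximizes a score. The score is affine in the bits of $\mathrm{query}_i$ and affine in the bits of $\mathrm{key}_m$, with integer coefficients of size $\mathrm{poly}(n)$. On an empty range it returns $\bot$.
- **Sum** adds the values at all $m$ with $\mathrm{key}_m=\mathrm{query}_i$. Values are nonnegative integers, and the program must guarantee that the result is at most $i$.

A useful special case of select is **find**, which returns the value at the last $m$ whose key equals the query, or $\bot$ if there is none. It scores by the number of agreeing bits and checks the selected key locally. Reserved bit patterns let a position use a key or query that matches nothing.

## 4 Theoretical Results

The upper bounds are proved in Section 5 and Appendix A, and the lower bound in Appendix B.

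**Theorem 4.1 (Generation at every order).** For all $k,r\le n$ and $D\le\infty$, a standard network with $O(r)$ layers, width $O(\log^3n+r)$ and precision $O(\log n)$ generates $\mathsf{Dyck}^r_{k,D}$ up to length $n$. Each feed-forward network has $\mathrm{polylog}(n)+O(r)$ units. All implied constants are absolute.

**Theorem 4.2 (Layer lower bound).** Let $k\ge2$ and $L<r/2$. If a generalized network with $L$ layers and memory $B$ generates $\mathsf{Dyck}^r_{k,D}$ up to length $n$, then

$$B>\frac{\min(D,n)^{1/3^{L+1}}}{32^{L+1}}.$$

**Corollary 4.3.** Fix $r$ and $k\ge2$. The least number of layers with which networks of memory $n^{o(1)}$ generate $\mathsf{Dyck}^r_k$ lies between $r/2$ and $Cr$, for an absolute constant $C$.

The construction works for more than a single stored symbol.

**Theorem 4.4 (Programs on the surviving string).** Let $\Pi$ be a program of size $\sigma$ with $R$ rounds, over an alphabet of size $\mathrm{poly}(n)$ that contains the brackets of $r$ orders. There is a standard network with $O(R+r)$ layers, width $O((\sigma+\log n)\log^2n)$ and precision $O(\log n)$ with the following property. On every input of length at most $n$ whose histories are defined, each position with a nonempty surviving string computes the output of $\Pi$ at the end of that string.

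For example, let $r=1$ and let brackets delimit scopes. A single find instruction retrieves the latest declaration of a name. Theorem 4.4 turns it into a constant-depth network that resolves lexical scope, including shadowing, at any nesting depth.

**Connection to grammars.** An order-$r$ pushdown automaton is a finite control that issues the tokens of Section 3.1 while reading its input. Its language is therefore a finite-state transduction of $\mathsf{Dyck}^r_k$ for some $k$. These automata define a strict hierarchy whose first two levels are the context-free and the indexed languages (Maslov, 1976; Damm and Goerdt, 1986; Engelfriet, 1991). So $\mathsf{Dyck}^r_k$ plays the same role at level $r$ that $\mathsf{Dyck}_k$ plays at level one.

**Comparison to recurrent processing.** For finite $D$ and $n=4(D+1)^r$, a purely recurrent network needs $(D+1)^r\log k$ bits of state. To see this, let $C_j$ bound the number of tokens needed to turn one order-$j$ stack into another. Popping to one entry and rebuilding gives $C_j\le2D+(D+1)C_{j-1}$ with $C_0=1$, so $C_r\le3(D+1)^r$. There are $k^{(D+1)^r}$ stacks with all heights equal to $D$, and any two expose different symbols after at most $rD$ pops. They must therefore lead to different states. At the same length, for $k\le n$, Theorem 4.1 uses only $\mathrm{poly}(r\log(D+1))$ bits per token.

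## 5 Construction

We build a program here. Appendix A implements each of its rounds with a constant number of layers.

### 5.1 Histories

**Lemma 5.1.** If the prefix ending at $i$ is legal, every $H_j(i)$ is defined. Executing its tokens on the initial stack of order $j$, while skipping open brackets of higher order, is legal and produces the current stack of order $j$.

*Proof.* The case $j=r$ holds by definition. Assume the claim for $j\ge1$. Execute $H_j(i)$ and cancel order $j$ at the same time. Whenever the order-$j$ stack is $(s_0,\dots,s_h)$, the following hold:

- The list contains exactly $h$ tokens $\langle_j$.
- For $t<h$, the part of the list before its $(t+1)$-st $\langle_j$ legally produces $s_t$.
- The whole list legally produces $s_h$.

Indeed, $\langle_j$ duplicates $s_h$, and $\rangle_j$ restores both $s_{h-1}$ and the list that produced it. Every other token is skipped or acts only on $s_h$. At the end of the scan we have the claim for $j-1$. ∎

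Hence the current order-$j$ height is the number of $\langle_j$ minus the number of $\rangle_j$ in $H_j(i)$. The current symbol is given by the last token $a!$ in $H_0(i)$, and is 1 if there is none.

Let $H$ assign to each $i$ an increasing list of positions in $\{1,\dots,i\}$. Write $H(i)[e]$ for its $e$-th element and $d(i)$ for its length. Call $H$ *coherent* if, whenever $m=H(i)[e]$, the list $H(m)$ consists of the first $e$ elements of $H(i)$. In particular, such an $m$ belongs to $H(m)$.

**Lemma 5.2.** Whenever the histories are defined, every $H_j$ is coherent.

*Proof.* This is clear for $H_r$. Suppose $H_j$ is coherent. Just after $m$ is appended in the scan of $H_j(i)$, the part scanned so far is $H_j(m)$, so the list is $H_{j-1}(m)$. Deletions remove only suffixes. If $m$ survives, the list up to $m$ is therefore unchanged. ∎

### 5.2 Attending to a History

An instruction *under $H$* ranges over the positions in $H(i)$. The *jump table* of $i$ stores $d(i)$ and $O(\log n)$ elements of $H(i)$. For each scale $s=0,\dots,\lceil\log n\rceil$, it stores the elements at the following indices, when these are positive:

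- the index $d(i)-2^s$;
- the three largest multiples of $2^s$ that are at most $d(i)$.

**Lemma 5.3.** Suppose $H$ is coherent and every position holds its jump table. Then a round of size $\sigma$ under $H$ can be executed by two ordinary rounds of size $O(\sigma\log n)$.

*Proof.* If $b\in H(b)$ and $2^s$ divides $d(b)$, let *block $(s,b)$* consist of the last $2^s$ elements of $H(b)$.

**Making copies.** A position $m$ with $m\in H(m)$ and $d(m)>2^s$ is a *host* at scale $s$. With $e=d(m)-2^s$, its *guest* and its *tag* are

$$H(m)[e]\qquad\text{and}\qquad H(m)\big[\,2^s\lceil e/2^s\rceil\,\big].$$

Both are in its jump table. By coherence, the guest of a host with tag $b$ lies in block $(s,b)$.

In the first round, each host uses find to copy its guest's key and value registers. It also counts the hosts up to and including itself that have the same scale, guest and tag. If the count is one, it is a *first host*. In the same round, every position $i$ copies the registers of the last element of $H(i)$.

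**Reading a block.** Suppose $b=H(i)[e_0]$, where $2^s$ divides $e_0$ and $e_0+2^s\le d(i)$. We claim that the first hosts at positions at most $i$, with scale $s$ and tag $b$, hold the elements of block $(s,b)$ once each and in their original order.

Let $e_0-2^s<e\le e_0$. The position $H(i)[e+2^s]$ exists, and by coherence it has guest $H(i)[e]$ and tag $b$. So this guest has a first host at a position at most $i$, and that host is unique.

For the order, let $m'$ be the first host for an index $e'>e$ of the same block. Then $H(m')[e+2^s]$ is an earlier position that hosts index $e$ with tag $b$. The first host for $e$ therefore precedes $m'$. This proves the claim.

Position $i$ can now execute an instruction on this block with one ordinary instruction on the copies. For a sum, append the tag and a first-host flag to each key, and append $(b,1)$ to the query. For a select, add to the score a sufficiently large multiple of the number of agreeing bits in these added fields, and return the key along with the value.

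**Covering the history.** An empty history is handled locally. For $d=d(i)\ge1$, put

$$a_s=2^s\max\big(\lfloor d/2^s\rfloor-1,\ 0\big).$$

Then $a_0=d-1$, and $a_s=0$ at the largest scale. Write $q=\lfloor d/2^s\rfloor$. If $q\le1$, then $a_s=a_{s+1}=0$. Otherwise $a_s+2^s\le d$ and

$$\frac{a_s-a_{s+1}}{2^s}=q+1-2\lfloor q/2\rfloor\in\{1,2\}.$$

So the indices in $(a_{s+1},a_s]$ form at most two blocks of scale $s$, and each satisfies the hypothesis of the claim. Their last elements are in the jump table of $i$. Over all scales, these blocks partition $H(i)$ except for its last element.

The second round reads all these blocks in parallel. A local step then combines their results with the last element. For a sum it adds the contributions. For a select it compares the candidates' scores and breaks ties toward the later part of $H(i)$. Each block sum is at most the total, so the guarantee on sums is preserved. ∎

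### 5.3 Cancelling One Order

**Lemma 5.4.** Given the jump tables of $H_j$, five rounds of size $O(\log n)$ under $H_j$ compute the order-$j$ heights and the jump tables of $H_{j-1}$.

*Proof.* In this proof, *opener* and *closer* refer to order $j$ only. Let $d'(i)=|H_{j-1}(i)|$. By coherence, a quantity computed at $m$ from $H_j(m)$ describes the prefix up to $m$ of every history that contains $m$.

1. Count the openers and closers in $H_j(i)$. Their difference is the height $h(i)$.

2. Let $e(i)=h(i)+1$ if $i$ is a closer, and $e(i)=h(i)$ otherwise. Compute the number $\nu(i)$ of non-closers $m\in H_j(i)$ with $h(m)=e(i)$.

3. Each closer $c$ finds the last opener $o\in H_j(c)$ with $h(o)=e(c)$. This is its matching bracket, as in Yao et al. (2021). When $c$ is scanned, the inner pairs have already been cancelled. So $c$ deletes exactly the non-closers of height $e(c)$ from $o$ onward. Their number is $\rho(c)=\nu(c)-\nu(o)+1$.

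4. Compute $d'(i)$ as the number of non-closers in $H_j(i)$ minus the sum of $\rho(c)$ over its closers. This sum is at most $i$, since one scan deletes each position at most once.

5. For each index $e$ required by the new jump table, find the last non-closer $m\in H_j(i)$ with $d'(m)=e$. This is the last position written into slot $e$ of the list. Since $e\le d'(i)$, it is $H_{j-1}(i)[e]$. ∎

### 5.4 The Full Network

*Proof of Theorem 4.4.* The jump tables of $H_r$ are computed locally, since $H_r(i)[e]=e$. Apply Lemmas 5.3 and 5.4 for $j=r,\dots,1$. This takes $O(r)$ ordinary rounds of size $O(\log^2n)$. Each order uses only the tokens and the preceding jump tables, so registers are reused and the overhead does not compound.

Now run $\Pi$ under $H_0$ at the positions $m\in H_0(m)$, using $|H_0(m)|$ as the position number. Other positions issue dummy queries. By coherence and induction on rounds, $H_0(i)[e]$ holds the registers of position $e$ in the run of $\Pi$ on the surviving string of $i$. Position $i$ finally copies the output from the last element of $H_0(i)$. Lemmas 5.3 and A.1 give the stated bounds. ∎

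*Proof of Theorem 4.1.* Let $\Pi$ find the last token of the form $a!$. By Lemma 5.1 this gives the current symbol. While cancelling each order, also retain two bits that say whether its height is 0 and whether it is $D$.

Let $\Sigma$ be the vocabulary and choose an integer $C>\ln|\Sigma|$. Use the following logits, all affine in the retained bits:

- $0$ for each $a!$, and $-C$ for $\gamma$;
- for a bracket, $0$ if it is legal and $-C$ otherwise;
- for $a?$, $-C$ times the Hamming distance between the codes of $a$ and the current symbol;
- for $\omega$, $-C$ times the number of nonzero heights.

Legal tokens have logit 0, and hence probability at least $1/|\Sigma|$. Illegal tokens have probability at most $e^{-C}<1/|\Sigma|$. ∎

## 6 Discussion

For causal self-attention with small memory, deeper nesting requires no additional layers, while a higher order of nesting requires proportionally more. Adding recurrence does not remove that requirement. In particular, the storage behind indexed grammars is within reach of a fixed number of ordinary layers.

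Several gaps remain. The layer bounds differ by a constant factor, and the exponent in Theorem 4.2 decays quickly with $L$. The lower bound concerns causal next-token prediction and says nothing about bidirectional encoders. Our construction uses polylogarithmic width and binary positions, whereas Yao et al. (2021) use $O(\log k)$ scalars at order one. We do not know whether so little width suffices at order two, or whether training finds the copying mechanism.

## References

- A. V. Aho. 1968. Indexed grammars: an extension of context-free grammars. *Journal of the ACM* 15(4).
- P. Barceló, A. Kozachinskiy, A. W. Lin, and V. Podolskii. 2024. Logical languages accepted by transformer encoders with hard attention. *ICLR*.
- M. A. Bender and M. Farach-Colton. 2004. The level ancestor problem simplified. *Theoretical Computer Science* 321(1).
- J. L. Bentley and J. B. Saxe. 1980. Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms* 1(4).
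- A. K. Chandra, L. Stockmeyer, and U. Vishkin. 1984. Constant depth reducibility. *SIAM Journal on Computing* 13(2).
- L. Chen, B. Peng, and H. Wu. 2025. Theoretical limitations of multi-layer Transformer. *FOCS*. arXiv:2412.02975.
- W. Damm and A. Goerdt. 1986. An automata-theoretical characterization of the OI-hierarchy. *Information and Control* 71.
- J. Engelfriet. 1991. Iterated stack automata and complexity classes. *Information and Computation* 95(1).
- M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL* 8.
- J. Hewitt, M. Hahn, S. Ganguli, P. Liang, and C. D. Manning. 2020. RNNs can generate bounded hierarchical languages with optimal memory. *EMNLP*.
- S. Jerad, A. Svete, S. Hao, R. Cotterell, and W. Merrill. 2026. Context-free recognition with transformers. arXiv:2601.01754.
- C. London and V. Kanade. 2025. Pause tokens strictly increase the expressivity of constant-depth transformers. arXiv:2505.21024.
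- A. N. Maslov. 1976. Multilevel stack automata. *Problems of Information Transmission* 12.
- V. Nandakumar, Q. Qu, P. Thebe, S. Khachariya, and T. Liu. 2026. An expressivity analysis of hierarchical modelling in deep transformers via bounded-depth grammars. arXiv:2606.17522.
- L. Sartran, S. Barrett, A. Kuncoro, M. Stanojević, P. Blunsom, and C. Dyer. 2022. Transformer Grammars. *TACL* 10.
- S. M. Shieber. 1985. Evidence against the context-freeness of natural language. *Linguistics and Philosophy* 8.
- K. Vijay-Shanker and D. J. Weir. 1994. The equivalence of four extensions of context-free grammars. *Mathematical Systems Theory* 27.
- G. Weiss, Y. Goldberg, and E. Yahav. 2021. Thinking like transformers. *ICML*.
- S. Yao, B. Peng, C. Papadimitriou, and K. Narasimhan. 2021. Self-attention networks can process bounded hierarchical languages. *ACL*. arXiv:2105.11115.
- X. Zhai, R. Zhou, L. Zhang, and S. S. Du. 2024. Transformers are efficient compilers, provably. arXiv preprint.

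## A Construction Details of Section 5

The implementation uses two known devices: counting against the start token (Weiss et al., 2021) and retrieving a position with a quadratic score (see Barceló et al., 2024).

**Lemma A.1.** A program of size $\sigma$ with $R\ge1$ rounds is implemented by a standard network with $O(R)$ layers, width $O(\sigma\log n)$, precision $O(\log n)$ and feed-forward networks of size $\mathrm{poly}(\sigma\log n)$.

*Proof.* Store each register bit in its own coordinate. For an integer $z$, the expression $\mathrm{ReLU}(z+1)-\mathrm{ReLU}(z)$ is the indicator of $z\ge0$, so local steps are exact. The map $z\mapsto\mathrm{ReLU}(3z-1)-\mathrm{ReLU}(3z-2)$ recovers a bit from any approximation within $1/3$. Let $\lambda$ be a sufficiently large integer multiple of $\lceil\log n\rceil$.

**Select.** Given the program's score $s(i,m)$, use the attention score $\lambda(n\,s(i,m)+m)$, with a large penalty at position 0. This is a dot product of dimension $O(\log n)$. Its unique maximum is at the desired position and exceeds every other score by at least $\lambda$. The head therefore returns the desired bits within $ne^{-\lambda}$ plus rounding error, and the feed-forward network recovers them exactly. The case $i=0$ is handled locally.

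**Sum.** Write keys and queries as vectors in $\{\pm1\}^w$, where $w=O(\log n)$. Give each $m\ge1$ the score $\lambda\langle\mathrm{query}_i,\mathrm{key}_m\rangle$ and the value $(0,\mathrm{value}_m)$. Using one extra coordinate, give position 0 the score $\lambda w$ and the value $(1,0)$.

Nonmatching positions lose at least $2\lambda$ in score. Suppose $c$ positions match and their values add to $S$. For large enough $\lambda$ and precision $O(\log n)$, the rounded output is within $n^{-5}$ in each coordinate of

$$(\alpha,\beta)=\frac{(1,S)}{c+1}.$$

Each position $m$ computes $m^2$ locally. A second layer then uses the score

$$2n\lambda\,(2\beta m-\alpha m^2)=2n\lambda\alpha\,\big(S^2-(m-S)^2\big).$$

Since $0\le S\le i$ and $\alpha\ge1/n$, the maximum is at $m=S$, with a gap of at least $2\lambda$. Approximating $\alpha$ and $\beta$ changes each score by at most $6\lambda/n^2$, so the gap remains at least $\lambda$. Taking the bits of $m$ as the value returns the bits of $S$.

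Each instruction uses heads of dimension $O(\log n)$, which gives the width bound. ∎

## B Theoretical Limits for Few Layers

We prove Theorem 4.2. Put $T=L+1$, so that $r\ge2T-1$. Put $W=32^TB$. Suppose, for a contradiction, that $W^{3^T}\le\min(D,n)$.

### B.1 Tables in a Higher-Order Stack

**Parameters.** Set $K_1=W$ and $N_T=2$. For $t=T-1,\dots,1$, define

$$G_t=\prod_{s=t+2}^{T}K_s,\qquad N_t=(WG_t)^2,\qquad K_{t+1}=WN_t .$$

Let $M_1=K_1$ and $M_{t+1}=M_tN_tK_{t+1}$.

**Tables and queries.** Table $t$ is a function $\tau_t:\{0,\dots,M_t-1\}\to\{0,\dots,N_t-1\}$. We view its cell $v=uK_t+c$, where $0\le c<K_t$, as lying in row $u$ and column $c$. For $t<T$, cell $v$ points to row

$$f_t(v)=(M_t-1-v)N_t+\tau_t(v)$$

of table $t+1$. The function $f_t$ is strictly decreasing, and its value determines both $v$ and $\tau_t(v)$.

A *query* is a tuple $(c_1,\dots,c_T)$ with $0\le c_t<K_t$. It visits the cells

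$$v_1=c_1,\qquad v_{t+1}=f_t(v_t)K_{t+1}+c_{t+1},$$

and its answer is $\tau_T(v_T)$.

**Encoding.** Let $j_t=2(T-t)+1$. A row of table $t$ is stored as a stack of order $j_t$, and its rows form a stack of order $j_t+1$. Rows and columns are counted from the top, starting at zero. Table 1 has only one row, so no order above $2T-1$ is used.

Cell $v$ of table $T$ holds the symbol $1+\tau_T(v)$. For $t<T$, cell $v$ holds a copy of the stored table $t+1$ with its top $f_t(v)$ rows deleted. The orders agree because $j_t-1=j_{t+1}+1$.

The input is $\gamma$, followed by segments $T,T-1,\dots,1$, followed by the query. Segment $t$ fills the cells $v=M_t-1,\dots,0$ in two steps each.

1. Obtain a working cell. For the first cell, use the existing top entry. For a later cell, emit $\langle_{j_t+1}$ if its column is $K_t-1$, and $\langle_{j_t}$ otherwise.
2. If $t=T$, write the required symbol. If $t<T$, emit $\rangle_{j_t-1}$ until $f_t(v)$ rows in total have been deleted from the working cell.

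The second step is possible because $f_t(v)$ grows as $v$ falls and is always less than the number $M_tN_t$ of rows. Duplicating a row leaves unused entries below the new cells, which does no harm.

Pad segment $t$ to exactly $2M_tN_t$ tokens with a string $\langle_1\,1!\cdots1!\,\rangle_1$, which has no net effect. The segment depends only on $\tau_t$, and its length is fixed.

Write the query as

$$(\rangle_{j_1})^{c_1}\,(\rangle_{j_2})^{c_2}\cdots(\rangle_{j_T})^{c_T}.$$

Its $t$-th part exposes cell $v_t$. At the end the current symbol is $1+\tau_T(v_T)$, so the set of legal next tokens determines the answer.

*Every prefix of a query string is itself a query string.* We can therefore account for all query tokens by considering only the last token of each query. This is why the length of the unary queries costs nothing below.

**Length.** Put $G_0=\prod_{s=2}^TK_s$. We have $G_{T-1}=1$ and $G_{t-1}=W^3G_t^3$, so $G_0=W^{(3^T-3)/2}$. Hence $M_T\le WG_0^2=W^{3^T-2}$. The input has at most $(3T+3)M_T\le W^{3^T}$ tokens. It therefore respects both the length bound $n$ and the depth bound $D$.

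### B.2 Fixing One Layer per Table

The *record* of a position is the list of its representations at all layers. It has at most $B$ bits. The *density* of a set of tuples of tables is its probability under the uniform distribution. Let $\delta=B/W=32^{-T}$, and note that $\delta M_t\ge1$ for every $t$.

**Lemma B.1.** For each $t\in[T]$ there are sets $Z_s$ of $N_s/16$ choices of table $s$, for $s<t$, and a set $\mathcal X_t$ of tuples $(\tau_t,\dots,\tau_T)$, with the following properties.

1. The density of $\mathcal X_t$ is at least $2^{-6\delta M_t}$.
2. Let $P_t$ be the set of cells $v_t$ visited by some query under some $z\in Z_1\times\dots\times Z_{t-1}$. Then $|P_t|\ge M_t/32^{t-1}$.
3. For each such $z$, the following are constant over $\mathcal X_t$:
   - the records of all positions in segments $1,\dots,t-1$;
   - the record of the last position of segment 1;
   - for each query, the representations of its tokens at layers $0,\dots,t-1$.

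*Proof.* For $t=1$, restrict to the tuples that give the most frequent record at the last position of segment 1. Their density is at least $2^{-B}=2^{-\delta M_1}$. This fixes layer 0 of every query, and $P_1$ contains all $M_1$ cells.

Assume the statement for some $t<T$. Write $Y=(\tau_{t+1},\dots,\tau_T)$ and $\Delta=N_t/16$.

**Choosing tables.** Call $Y$ *good* if $\{\tau:(\tau,Y)\in\mathcal X_t\}$ has density at least $2^{-7\delta M_t}$. Since $\delta M_t\ge1$, the other values of $Y$ account for at most half of $\mathcal X_t$. So the good values have density at least $2^{-7\delta M_t}$.

For each good $Y$, choose $\Delta$ tables from this set, one at a time. Require each new table to differ, at each of more than half the cells of $P_t$, from all previously chosen values at that cell. At a given cell, a uniform table repeats an earlier value with probability at most $1/16$. The tables that violate the requirement thus have density at most

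$$2^{|P_t|}\,16^{-|P_t|/2}=2^{-|P_t|}<2^{-7\delta M_t},$$

so the choice is always possible.

The chosen tables give at least $\Delta|P_t|/2$ distinct pairs $(v,\tau(v))$ with $v\in P_t$. These point to distinct rows, and $c_{t+1}$ selects any column. For any such list we therefore get

$$|P_{t+1}|\ge\Delta|P_t|K_{t+1}/2\ge M_{t+1}/32^t .$$

**Fixing the segment.** By causality, the records of segment $t$ depend only on $Y$ and $\tau_t$. The chosen list, together with these records for each of its tables, has a description length in bits of at most

$$\Delta\,(M_t\log N_t+2M_tN_tB)\le M_tN_t^2B=\delta M_{t+1}.$$

Keep the good $Y$ that give the most frequent description, and call their common list $Z_t$. For each remaining $Y$ and each $\tau\in Z_t$ we have $(\tau,Y)\in\mathcal X_t$. Everything fixed at stage $t$ is thus independent of both $Y$ and $\tau$.

**Fixing layer $t$ of the queries.** Fix $z\in Z_1\times\dots\times Z_{t-1}$ and a nonempty query. The layer-$(t-1)$ representation of its last token is already fixed. Before rounding, each output coordinate of a layer-$t$ head at this token has the form

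$$\frac{\alpha(Y)+\alpha_\tau}{\beta(Y)+\beta_\tau}.$$

Here $\alpha(Y)$ and $\beta(Y)$ collect the terms from $\gamma$ and segments $T,\dots,t+1$. They do not depend on $\tau$. The numbers $\alpha_\tau$ and $\beta_\tau$ collect the terms from segments $t,\dots,1$ and the query. They do not depend on $Y$.

The denominator is positive, and rounding has fewer than $2^p$ thresholds $\theta$. So the rounded outputs for all $\tau\in Z_t$ are determined by the signs of

$$\alpha(Y)+\alpha_\tau-\theta\,\big(\beta(Y)+\beta_\tau\big).$$

These signs record the position of the point $(\alpha(Y),\beta(Y))$ relative to at most $\Delta2^p$ fixed lines. An arrangement of $q$ lines has at most $2q^2+1$ vertices, edges and regions in total. Hence there are at most $N_t^{2p}$ outcomes per coordinate, and at most $N_t^{2B}$ over all heads of the layer.

The number of pairs of $z$ and a query is at most $M_tK_{t+1}G_t$. Since $\log N_t\le2WG_t$, the logarithm of the number of joint outcomes is at most

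$$2B\,M_tK_{t+1}G_t\log N_t=M_{t+1}\,\frac{2BG_t\log N_t}{N_t}\le4\delta M_{t+1}.$$

Let $\mathcal X_{t+1}$ consist of the remaining $Y$ with the most frequent joint outcome. For each $z$ and each $\tau\in Z_t$, all layer-$t$ head outputs in all queries are now fixed. The layer-$t$ representations are then fixed by induction along each query. The recurrent input to its first token comes from the fixed record at the end of segment 1. This proves property 3.

Finally, $M_{t+1}\ge7M_t$. The negative logarithm of the density of $\mathcal X_{t+1}$ is therefore at most

$$7\delta M_t+\delta M_{t+1}+4\delta M_{t+1}\le6\delta M_{t+1}.\qquad∎$$

*Proof of Theorem 4.2.* Apply Lemma B.1 with $t=T=L+1$. For each $z$ and each query, including the empty one, the final representation of the input is constant over $\mathcal X_T$. The network generates the language, so this representation determines $\tau_T(v_T)$. All tables in $\mathcal X_T$ therefore agree on $P_T$, and their density is at most

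$$2^{-|P_T|}\le2^{-32\delta M_T}.$$

This contradicts property 1. Hence $(32^TB)^{3^T}>\min(D,n)$, which is the stated bound. ∎
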